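# Worst-Case Cumulant Order and Record Length for the Differential Blind Identification of Underdetermined Instantaneous and Convolutive Mixtures

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper addresses the amount of data needed to identify an instantaneous or finite impulse response (FIR) mixture without any rank or genericity condition. The sources have sub-Gaussian innovations whose kurtoses differ by at least a fixed amount between two time windows. The unknown stationary noise is sub-Gaussian, with finite memory. The normalized delayed filters are at least $\Delta\le 1/2$ apart, up to sign, and have frame bound $\beta$, which measures underdetermination. Let $k=\log\beta/(\Delta\log(1/\Delta))$. For large $\beta$ with $\log\beta\ge\log^2(1/\Delta)$, and for a noise level $\sigma^2\ge\beta$, we prove that $\sigma^{O(k)}$ samples suffice, up to a factor polynomial in the dimensions and inverse accuracy. We also prove that $\sigma^{\Omega(k)}$ samples are necessary in the worst case, once the filters may have a sufficiently large multiple of $\log\beta$ coefficients. The upper bound uses an exhaustive estimator and a new dimension-free theorem: interpolation at $n\ge1/\Delta$ points of the unit ball, at least $\Delta$ apart, has worst-case degree $\Theta(\log n/(\Delta\log(1/\Delta)))$.

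## I. INTRODUCTION

Blind identification consists in estimating a mixing system from its outputs alone. It is usually the first stage of underdetermined blind source separation (BSS). With $P$ sensors and $N$ sources of interest, the observations are

$$\mathbf x(t)=\sum_{j=1}^N(\mathbf h_j*u_j)(t)+\mathbf b(t)\tag{1}$$

where the $u_j$ are independent innovation processes, the $\mathbf h_j$ are vector filters of length $Q$, and $\mathbf b$ is noise. Instantaneous mixtures correspond to $Q=1$.

Thomas, Deville, and Hosseini [1], following [2], remove a stationary and possibly non-Gaussian noise by subtracting statistics computed in two time windows. Their algorithms use the differential kurtosis and handle at most $P$ sources of interest. The required record length is only examined experimentally. Related uses of several data sets appear in [3], [4]. Here, we ask how long the windows must be when the number of sources of interest is unrestricted.

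Even for one window and instantaneous mixtures, this question has received partial answers. Identifiability is studied in [5], [6], and minimax rates for square mixtures in [7]. The underdetermined guarantees of [8] involve the smallest singular value of a Khatri–Rao power of the mixing matrix. This value may vanish at any fixed order, even when the columns are far apart. Orders linear in $N$ always suffice [9]. Orders logarithmic in the frame bound, and polynomial in the inverse accuracy, suffice for the tensor decomposition algorithm of [10].

On the negative side, [11] gives exponential lower bounds in low dimension, where the columns become very close as $N$ grows. The recent paper [12] analyzes a particular family of equally spaced columns. Superpolynomial lower bounds based on moment matching in logarithmic dimension are known for Gaussian mixture models [13]. The role of the first informative moment in strong noise is established for multireference alignment in [14]. To our knowledge, no matching bounds have been reported for general underdetermined mixtures with a prescribed spacing between filters.

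We show that this problem is governed by the function

$$k(n,\Delta)=\frac{\log n}{\Delta\log(1/\Delta)}.\tag{2}$$

Let $\Delta$ be the spacing of the normalized delayed filters, and let $\beta$ be their frame bound. This bound equals $N/P$ when the filters load all spatial directions and frequencies equally. Under the assumptions of Section III-A, which include sub-Gaussian signals, differential kurtoses bounded away from zero, and sufficiently large $\beta$, cumulants of order $O(k(\beta,\Delta))$ identify the mixture stably. For noise level $\beta$, the minimax record length $T^\star$ satisfies

$$\log T^\star\asymp\frac{\log^2\beta}{\Delta\log(1/\Delta)}\tag{3}$$

provided that $PQ$ exceeds a constant multiple of $\log\beta$, that the accuracy is finer than $\Delta/2$, and that $PQ$ and the inverse accuracy are at most $\beta^{k(\beta,\Delta)}$. At fixed spacing, the worst-case cost of underdetermination is thus quasi-polynomial, and no method makes it polynomial.

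Section II determines the cumulant order needed for instantaneous mixtures. Section III derives the bound on the record length, for instantaneous and convolutive mixtures together. Section IV constructs the mixtures which show that both results are sharp, and Section V concludes. Below, $C$ and $c$ are positive absolute constants which may change from line to line, and $C_B$ depends only on $B$.

## II. CUMULANT ORDER FOR LINEAR INSTANTANEOUS MIXTURES

### A. New Identification Criterion Based on Interpolation

Consider an instantaneous mixture with unit columns $\mathbf a_j$. Let $\kappa_{j,r}$ be the difference between the $r$th cumulants of $u_j$ in the two windows. The differential cumulant tensor of the observations is

$$\sum_j\kappa_{j,r}\,\mathbf a_j^{\otimes r}.\tag{4}$$

It provides $\sum_j\kappa_{j,r}\,p(\mathbf a_j)$ for every homogeneous polynomial $p$ of degree $r$. To isolate a source, we need a polynomial which vanishes at all columns but one. Its coefficients determine how estimation errors are amplified.

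Given a set $S$ of vectors, we say that a polynomial has *type* $(r,W)$ if it is a combination $\sum_i w_i\pi_i$ with $\sum_i|w_i|\le W$, where each $\pi_i$ is a product of at most $r$ linear forms $\langle\cdot,\mathbf v\rangle$, with $\mathbf v\in\operatorname{span}S$ and $\|\mathbf v\|\le1$. Empty products are allowed.

**Theorem 1.** *Let $0<\Delta\le1/2$, $n\ge1/\Delta$, and $k=k(n,\Delta)$.*

*(a) Let $S$ consist of at most $n$ points of the unit ball of a Euclidean space, at mutual distances at least $\Delta$. Every function $S\to[-1,1]$ is the restriction of a polynomial of type $(Ck,W)$, where*

$$W=n^{C(k+\Delta^{-1}\log(1/\Delta))}.\tag{5}$$

*(b) For some such set, some function is not the restriction of any polynomial of degree less than $ck$.*

For comparison, diagonal dominance gives degree $O(\Delta^{-2}\log n)$, and Chebyshev polynomials give $O(\Delta^{-1}\log n)$.

**Corollary 1.** *With the same parameters, let $\mathbf a_1,\dots,\mathbf a_N$, $N\le n$, be unit vectors with $\|\mathbf a_i\pm\mathbf a_j\|\ge\Delta$ for $i\ne j$. If $r\ge Ck$ and all $\kappa_{j,r}\ne0$, then (4) is the only decomposition of this tensor into at most $N$ rank-one terms. If $n\ge\Delta^{-C}$, there are such vectors for which uniqueness fails at every order $r\le ck$.*

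To obtain the first assertion, interpolate even functions on $\{\pm\mathbf a_j\}$, keep the even parts, and homogenize with powers of $\|\mathbf x\|^2$. This shows that the tensors $\mathbf a_j^{\otimes s}$ are linearly independent for some $s\le Ck$. For $r>2s$, group the modes of (4) into blocks of sizes $s$, $s$, and $r-2s$. Two factor matrices have independent columns and the third has no parallel columns, which implies uniqueness by Kruskal's theorem [15]. The second assertion and Theorem 1(b) are proved in Section IV-A.

### B. Summary of Proposed Argument

Suppose that some signed weights on $S$ almost annihilate all polynomials of low degree. We study a regularized dimension $Z_j$ of the space of polynomials of degree at most $j$ on $S$.

1) The spacing of the points forces $Z_j$ to double whenever $j$ increases by $O(1/\Delta)$. This adapts the classical relation between spectral gap and volume growth [16].

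2) Since $S$ has at most $n$ points, about $m=\log n/\log(1/\Delta)$ variables generate all further growth beyond degree $q\asymp m/\Delta$. This is a quantitative form of the reduction theorem of Eakin and Sathaye [17].

3) With $m$ variables, $Z_{3q}/Z_{2q}$ is essentially at most $2^m$. This replaces the monomial counting used for Hilbert functions by determinant increments, in the spirit of [18].

The first and third statements conflict when $q\Delta$ is a large multiple of $m$.

### C. Proof of Theorem 1(a)

*Step 1) Reduction and notation.* Let real weights $c_a$, $a\in S$, satisfy $\sum_a|c_a|=1$. It suffices to find a product $\pi$ of at most $Ck$ admissible linear forms such that

$$\Big|\sum_ac_a\pi(a)\Big|\ge1/W.\tag{6}$$

Indeed, the convex hull of the vectors $\pm\pi|_S$ is compact. If (6) is available for all weights, its support function shows that it contains $[-1/W,1/W]^S$. We discard the points with $c_a=0$.

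By the Johnson–Lindenstrauss lemma [19], there is a linear map from $\operatorname{span}S$ to $\mathbb R^D$, with $D=\lceil C_1\log n\rceil$, which multiplies all distances in $S\cup\{0\}$ by factors in $[1/2,1]$. It can be taken as a rescaled orthogonal projection or an isometric embedding, with norm at most $\sqrt n$. We take $C_1\ge6$ to be an integer and replace $S$ by its image until Step 5). The spacing is now at least $\Delta/2$. Set

$$m=\Big\lceil\frac{4\log n}{\log(1/\Delta)}\Big\rceil,\qquad l=\lceil16/\Delta\rceil,\qquad q=C_1lm.$$

Then $q\le Ck$, $m\le D\le q$, and $D/q\le\Delta\log(1/\Delta)\le\sqrt\Delta$. Hence

$$n(D/q)^m\le1/n\le1/2.\tag{7}$$

Let $\mu$ give mass $|c_a|$ to each $a$. Let $\nu$ be the product arcsine probability measure on $[-D^{-1/2},D^{-1/2}]^D$. Both measures are supported in the unit ball. Define

$$\eta=\max\Big\{\Big|\sum_ac_ap(a)p'(a)\Big|:\ \deg p,\deg p'\le3q,\ \|p\|_{L^2(\nu)}=\|p'\|_{L^2(\nu)}=1\Big\}.$$

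Let $K_j$ be the reproducing kernel of the polynomials of degree at most $j$ in $L^2(\nu)$. For $0<\theta\le1/2$, to be chosen later, put

$$G_j=\big[\sqrt{|c_ac_b|}\,K_j(a,b)\big]_{a,b\in S},\qquad Z_j=\operatorname{tr}G_j^{\theta}.$$

The matrices $G_j$ increase in the positive semidefinite order $\preceq$, so $Z_j\ge Z_0=1$.

We will compare $K_j$ with powers of $\Gamma(a,b)=(1+\langle a,b\rangle)/2$. Products and powers of kernels are always entrywise. An orthonormal basis for $\nu$ consists of products of the Chebyshev polynomials $1$ and $\sqrt2\,T_i(\sqrt D\,x_s)$, $i\ge1$. At most $(D+1)^j$ basis elements have degree at most $j$, and the absolute coefficients of each sum to at most $(4\sqrt D)^j$. Thus, for $p=\sum p_\alpha x^\alpha$ of degree at most $j$,

$$\sum_\alpha|p_\alpha|\le(6D)^j\|p\|_{L^2(\nu)}.\tag{8}$$

The norm $\|p\|_j$ with reproducing kernel $(2\Gamma)^j$ is obtained by dividing each $p_\alpha^2$ by a multinomial coefficient and summing. So $\|p\|_j\le\sum|p_\alpha|$. The reproducing property also gives $\|p\|_{L^2(\nu)}\le2^{j/2}\|p\|_j$. Therefore

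$$(6D)^{-2j}(2\Gamma)^j\preceq K_j\preceq(6D)^{2j}(2\Gamma)^j.\tag{9}$$

*Step 2) Growth forced by spacing.* We claim that

$$n\eta^\theta\le1/8\quad\Longrightarrow\quad Z_{j+l}\ge2Z_j\quad\text{whenever }j+l\le3q.\tag{10}$$

For $\lambda>0$, consider $L^2(\mu+\lambda\nu)=L^2(\mu)\oplus L^2(\lambda\nu)$. Let $\Omega$ be the projector onto the first summand and $\Pi_i$ the projector onto the polynomials of degree at most $i$. Write $R_i=\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$.

If $V$ is the weighted evaluation matrix of a $\nu$-orthonormal basis of these polynomials, then $G_i=VV^T$. On the first summand,

$$\Omega\Pi_i\Omega=V(V^TV+\lambda I)^{-1}V^T=G_i(G_i+\lambda I)^{-1}.\tag{11}$$

Multiplication by the coordinate $x_s$ is a self-adjoint operator $X_s$. It commutes with $\Omega$ and raises degrees by at most one, and $\sum_sX_s^2\preceq I$. For $A=\sum_{i=j}^{j+l-1}\Pi_i$, we therefore have

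$$X_sA-AX_s=Y_s-Y_s^T,\qquad Y_s=\sum_{i=j}^{j+l-1}R_{i+1}X_sR_i.$$

The $R_i$ are mutually orthogonal, so

$$\sum_sY_sY_s^T=\sum_iR_{i+1}\Big(\sum_sX_sR_iX_s\Big)R_{i+1}\preceq\Pi_{j+l}.$$

Regard $A'=\Omega A\Omega$ as a matrix indexed by $S$. With $\|\cdot\|_F$ the Frobenius norm,

$$\frac{\Delta^2}4\sum_{a\ne b}(A'_{ab})^2\le\sum_s\|X_sA'-A'X_s\|_F^2\le4\sum_s\|\Omega Y_s\|_F^2\le4\operatorname{tr}(\Omega\Pi_{j+l}).\tag{12}$$

Let $J$ act as $\operatorname{diag}(\operatorname{sign}c_a)$ on the first summand and as zero on the second. The definition of $\eta$ gives $\|\Pi_{3q}J\Pi_{3q}\|\le\min(1,\eta/\lambda)$. Since $J$ has rank at most $n$ and $A\preceq l\Pi_{3q}$,

$$\|A'\|_F^2-2\sum_{a\ne b}(A'_{ab})^2\le\operatorname{tr}(A'JA'J)=\|A^{1/2}JA^{1/2}\|_F^2\le nl^2\min(1,\eta/\lambda)^2.\tag{13}$$

Moreover, $A'\succeq l\,\Omega\Pi_j\Omega\succeq0$ and $32/(l\Delta)^2\le1/8$. Equations (11)–(13) yield

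$$\operatorname{tr}\big[G_j^2(G_j+\lambda I)^{-2}\big]\le\tfrac18\operatorname{tr}\big[G_{j+l}(G_{j+l}+\lambda I)^{-1}\big]+n\min(1,\eta/\lambda)^2.$$

Integrate against $\theta\lambda^{\theta-1}d\lambda$ on $(0,\infty)$. For $g\ge0$, the integrals of $g/(g+\lambda)$ and of its square are $c_\theta g^\theta$ and $(1-\theta)c_\theta g^\theta$, where $c_\theta=\pi\theta/\sin\pi\theta\ge1$. We obtain

$$\tfrac12Z_j\le\tfrac18Z_{j+l}+\tfrac43n\eta^\theta.$$

Since $Z_j\ge1$, this proves (10).

*Step 3) Reduction to $m$ variables.* Put $\hat a=(1,a)/\sqrt2\in\mathbb C^{D+1}$, and let $\mathcal W$ be the complex span of the tensors $\hat a^{\otimes q}$. Let $F$ be a uniformly random orthogonal projector of rank $m$ on $\mathbb C^{D+1}$.

The unitary group acts irreducibly on symmetric tensors of order $q$. By Schur's lemma, the mean of $(I-F)^{\otimes q}$ on this space is the identity times

$$\binom{q+D-m}{q}\Big/\binom{q+D}{q}\le(D/q)^m.$$

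By (7), we can fix $F$ so that the compression of $(I-F)^{\otimes q}$ to $\mathcal W$ has trace at most $1/2$. Let $F^{(i)}$ denote $F$ acting on the $i$th factor. Then $I-(I-F)^{\otimes q}\preceq\sum_iF^{(i)}$, so symmetry gives

$$\tfrac12\|w\|^2\le q\|F^{(1)}w\|^2,\qquad w\in\mathcal W.\tag{14}$$

Let $\ell_1(a),\dots,\ell_m(a)$ be the coordinates of $F\hat a$ in an orthonormal basis of the range of $F$. They have modulus at most one, and the kernel $\Lambda(a,b)=\sum_i\ell_i(a)\overline{\ell_i(b)}$ satisfies $0\preceq\Lambda\preceq\Gamma$. Inequality (14) means that $\Gamma^q\preceq2q\Lambda\Gamma^{q-1}$ on $S$. Entrywise multiplication by a positive semidefinite kernel preserves order. By induction,

$$\Gamma^{q+j}\preceq(2q)^j\Lambda^j\Gamma^q\quad\text{on }S.\tag{15}$$

Now define $M_j(a,b)=\sum_{|\alpha|\le j}\ell(a)^\alpha\overline{\ell(b)^\alpha}$, with $\alpha\in\mathbb N^m$. The multinomial formula and the fact that $2\Gamma$ dominates the constant kernel $1$ give

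$$m^{-j}\Lambda^j\preceq M_j\preceq\sum_{i\le j}\Gamma^i\preceq2^{j+1}\Gamma^j.$$

Let $\widetilde G_j=[\sqrt{|c_ac_b|}\,(M_j\Gamma^q)(a,b)]$. With (9) and (15), we conclude that, for an absolute constant $C_2\ge1$,

$$q^{-C_2q}G_{q+j}\preceq\widetilde G_j\preceq q^{C_2q}G_{q+j},\qquad j\le2q.\tag{16}$$

*Step 4) Growth allowed by $m$ variables.* The matrices $U_i=\operatorname{diag}(\ell_i(a))$ are commuting contractions, and

$$\widetilde G_j=\sum_{|\alpha|\le j}V_\alpha V_\alpha^*,\qquad V_\alpha=U^\alpha\widetilde G_0^{1/2}.$$

Order the multi-indices by degree and then lexicographically. Put

$$H_\alpha=\lambda I+\sum_{\gamma<\alpha}V_\gamma V_\gamma^*,\qquad d(\alpha)=\log\det(I+V_\alpha^*H_\alpha^{-1}V_\alpha)\ge0.$$

These determinant increments telescope:

$$\sum_{|\alpha|\le j}d(\alpha)=\log\det(I+\widetilde G_j/\lambda).$$

The order is preserved by adding a unit multi-index $e_i$, so $H_{\alpha+e_i}\succeq U_iH_\alpha U_i^*$. This says that $H_{\alpha+e_i}^{-1/2}U_iH_\alpha^{1/2}$ is a contraction. Hence $U_i^*H_{\alpha+e_i}^{-1}U_i\preceq H_\alpha^{-1}$, and $d(\alpha+e_i)\le d(\alpha)$.

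The map $\alpha\mapsto\lfloor\alpha/2\rfloor$ is at most $2^m$-to-one. Consequently

$$\log\det(I+\widetilde G_{2q}/\lambda)\le2^m\log\det(I+\widetilde G_q/\lambda).$$

The integral of $\log(1+g/\lambda)$ against $\lambda^{\theta-1}d\lambda$ is a finite positive constant times $g^\theta$. Thus $\operatorname{tr}\widetilde G_{2q}^\theta\le2^m\operatorname{tr}\widetilde G_q^\theta$, and (16) gives

$$Z_{3q}\le2^mq^{2C_2q\theta}Z_{2q}.\tag{17}$$

*Step 5) Conclusion.* Choose $\theta=1/(4C_2l\log_2q)$. Then (17) bounds $Z_{3q}/Z_{2q}$ by $2^{m+q/(2l)}<2^{q/l}$. By (10), we must have

$$\eta>(8n)^{-1/\theta}.$$

Expand a product $pp'$ attaining $\eta$. By (8), some monomial of degree at most $6q$ satisfies $|\sum_ac_aa^\alpha|\ge\eta(6D)^{-6q}$. In the original space, each coordinate is a linear form of norm at most $\sqrt n$. Hence (6) holds with

$$W=(8n)^{1/\theta}(6D\sqrt n)^{6q}.$$

Finally, $1/\theta\le C(k+\Delta^{-1}\log(1/\Delta))$, which gives (5). ∎

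## III. RECORD LENGTH FOR CONVOLUTIVE MIXTURES

### A. Mixture Model and Goal

We observe $T$ consecutive samples of (1) in each of two windows. The filters are common to both windows, have unit $\ell^2$ norm, and are supported in $\{0,\dots,Q-1\}$. The delayed filters $\mathbf h_j(\cdot-t)$, indexed by $(j,t)$, are called *signatures*. For given $\Delta,\beta,\sigma$, and $B\ge1$, we make the following assumptions, where $\mathbf w$ is any finitely supported vector sequence.

- **A1.** Signatures with distinct indices satisfy $\|\mathbf a\pm\mathbf a'\|\ge\Delta$.
- **A2.** The signatures satisfy $\sum_{\mathbf a}\langle\mathbf a,\mathbf w\rangle^2\le\beta\|\mathbf w\|^2$.
- **A3.** In each window, the $u_j$ are mutually independent i.i.d. sequences with $E\{e^{zu_j}\}\le e^{B^2z^2/2}$ for real $z$. Their differential kurtoses satisfy $|\kappa_{j,4}|\ge1/B$.
- **A4.** The noise is stationary, independent of the innovations, and has the same law in both windows. Its past and future are independent across any gap of $Q$ samples, and $E\{e^{\langle\mathbf w,\mathbf b\rangle}\}\le e^{\sigma^2\|\mathbf w\|^2/2}$.

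The smallest $\beta$ in A2 is the maximum over frequency of the squared spectral norm of the transfer matrix. It lies between $N/P$ and $NQ$. No sign condition is set on differential powers or kurtoses, and $P=1$ is allowed.

The number $N$, the filters, and all distributions are unknown. An estimator *succeeds* if it returns exactly $N$ filters, each within $\varepsilon$ in $\ell^2$ norm of the corresponding true filter, after a permutation, sign changes, and delays.

**Theorem 2.** *Let $0<\Delta\le1/2$, $\log\beta\ge\max(C_B,\log^2(1/\Delta))$, $\sigma^2\ge\beta$, and $0<\varepsilon<\Delta/2$. Put $k=k(\beta,\Delta)$.*

*(a) For $0<\delta<1$, there is an estimator which succeeds with probability at least $1-\delta$ for every model satisfying A1–A4, as soon as*

$$T\ge\frac{Q\,(PQ+\log(1/\delta))}{\varepsilon^2}\,\sigma^{Ck}.\tag{18}$$

*(b) Suppose that $PQ\ge C\log\beta$, and fix any pair of innovation laws satisfying A3. There are two models satisfying A1–A4, with these laws, white Gaussian noise, and independent windows, such that for $T\le\sigma^{ck}$ every estimator fails on one of them with probability at least $1/3$.*

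Taking $\sigma^2=\beta$ and $\delta=1/4$ gives (3). Weaker noise is covered by part (a) with $\sigma^2=\beta$.

The usual single-window problem with Gaussian noise is included by taking zero innovations in the first window. That window is then unnecessary, because only cumulants of order greater than two are used.

The hypotheses imply the following bounds, which we use repeatedly:

$$\log\beta\le k\le2e^{\sqrt{\log\beta}}\log\beta,\qquad\Delta^{-1}\log(1/\Delta)\le k.\tag{19}$$

### B. Stability of Differential Cumulants

The differential cumulant of the output $\langle\mathbf w,\mathbf x\rangle$ does not depend on the noise. It reads

$$\mathrm{Dcum}_r(\mathbf w)=\sum_{\mathbf a}\kappa_{\mathbf a,r}\langle\mathbf a,\mathbf w\rangle^r\tag{20}$$

where $\kappa_{\mathbf a,r}$ is the differential cumulant of the corresponding source. We will use Banach's theorem [20]: the maximum modulus of a symmetric multilinear form over unit vectors of a Euclidean space is attained with all arguments equal.

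Assumption A3 only concerns order four. Appendix A shows that it keeps each source visible at higher orders.

**Lemma 1.** *Under A3, for every source and every integer $r_0\ge C_B$, some $r\in[r_0,r_0+C_B]$ satisfies $|\kappa_{j,r}|\ge1$.*

**Proposition 1.** *Under the hypotheses of Theorem 2, there are integers $3\le r_0\le r_1\le Ck$ and a number $\zeta=\varepsilon\beta^{-Ck}$ with the following property. Suppose that two models satisfy A1–A4 and that*

$$|\mathrm{Dcum}_r(\mathbf w)-\mathrm{Dcum}'_r(\mathbf w)|\le\zeta\tag{21}$$

*for $r_0\le r\le r_1$ and all unit $\mathbf w$ supported on $5Q$ consecutive samples. Then the models have the same number of sources, and their filters agree within $\varepsilon$ up to permutation, signs, and delays.*

*Proof.* Pair a signature of the first model with one of the second if their distance, up to sign, is less than $\Delta/2$. By A1, each signature has at most one partner. Give each unpaired signature a copy of itself, with zero cumulants, as a partner.

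Fix $r$. Replacing $(\mathbf a,\kappa)$ by $(-\mathbf a,(-1)^r\kappa)$ does not change (20). We thus obtain pairs $(\mathbf a_i,\kappa_i)$, $(\mathbf a_i',\kappa_i')$ with $\|\mathbf a_i-\mathbf a_i'\|<\Delta/2$. Vectors from different pairs are at least $\Delta/2$ apart, up to sign. Define

$$\mathcal E=\max_i\Big(|\kappa_i-\kappa_i'|+\max(|\kappa_i|,|\kappa_i'|)\,\|\mathbf a_i-\mathbf a_i'\|\Big).$$

There are finitely many pairs up to delay, so the maximum is attained, say at $i=0$. By symmetry, assume that $|\kappa_0|\ge|\kappa_0'|$.

Let $\rho_i=\max(|\langle\mathbf a_i,\mathbf a_0\rangle|,|\langle\mathbf a_i',\mathbf a_0\rangle|)$. Assumption A2 gives $\sum_i\rho_i^2\le2\beta$. Call pair $i$ *near* if $\rho_i\ge1/\beta$. There are at most $2\beta^3$ near pairs. In each of them, one vector overlaps $\mathbf a_0$ in time and the other overlaps the first. Their span $\mathcal V$ therefore has dimension at most $4\beta^3$ and is supported on $5Q$ consecutive samples.

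Apply Theorem 1(a), with $n=4\beta^3$ and spacing $\Delta/2$, to the two sets

$$\{\pm\mathbf a_i:i\text{ near}\},\qquad\{\pm\mathbf a_0\}\cup\{\pm\mathbf a_i':i\ne0\text{ near}\}.$$

In each case, prescribe the value one at $\pm\mathbf a_0$ and zero elsewhere. Multiply the even parts of the two polynomials. Then homogenize with powers of the squared norm of the projection onto $\mathcal V$, which has type $(2,4\beta^3)$.

By (19), this gives a homogeneous polynomial $p$ of some degree $r_*\le Ck$ and of type $(r_*,W)$, with $W=\beta^{Ck}$. It equals one at $\mathbf a_0$ and vanishes on every other near pair. For a unit vector $\mathbf v\in\mathcal V$ and $s=r-r_*-1\ge3$, put

$$f(\mathbf x)=p(\mathbf x)\langle\mathbf x,\mathbf a_0\rangle^s\langle\mathbf x,\mathbf v\rangle.$$

By (21) and Banach's theorem,

$$\Big|\sum_i\big[\kappa_if(\mathbf a_i)-\kappa_i'f(\mathbf a_i')\big]\Big|\le W\zeta.$$

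Changing one linear factor at a time bounds the $i$th term by $rW\rho_i^{s-1}\mathcal E$. Summing this bound over the pairs which are not near yields

$$|\kappa_0f(\mathbf a_0)-\kappa_0'f(\mathbf a_0')|\le R,\qquad R=W\zeta+2rW\beta^{4-s}\mathcal E.\tag{22}$$

If $\mathbf a_0\ne\mathbf a_0'$, first choose $\mathbf v$ in their span and orthogonal to $\mathbf a_0'$. Then $|\langle\mathbf a_0,\mathbf v\rangle|\ge\|\mathbf a_0-\mathbf a_0'\|/2$. In all cases, we get

$$|\kappa_0|\,\|\mathbf a_0-\mathbf a_0'\|\le2R.$$

Next choose $\mathbf v=\mathbf a_0$. Then $f(\mathbf a_0)=1$ and $|f(\mathbf a_0')-1|\le rW\|\mathbf a_0-\mathbf a_0'\|$, so $|\kappa_0-\kappa_0'|\le R+2rWR$. Therefore

$$\mathcal E\le5rWR=5rW^2\zeta+10r^2W^2\beta^{4-s}\mathcal E.$$

For $r\ge r_0=\lceil Ck\rceil$, the last coefficient is at most $1/2$, and $\mathcal E\le10rW^2\zeta$.

Take $r_1=2r_0$. By (19), the interval $[r_0,r_1]$ is long enough for Lemma 1. Choose the exponent in $\zeta$ so that $10r_1W^2\zeta\le\varepsilon<1$. For any signature of either model, use an order at which its differential cumulant has modulus at least one. The bound $\mathcal E\le\varepsilon$ shows that its partner is a true signature, at distance at most $\varepsilon$. The pairing commutes with delays, so it induces the required bijection between sources. ∎

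### C. Summary of Proposed Method

Step 1) Cut each window into blocks of length $5Q$, separated by gaps of length $Q$. Select a $1/(2r_1)$-net $\mathcal N$ of the unit sphere of $\mathbb R^{5PQ}$, with at most $(5r_1)^{5PQ}$ points.

Step 2) For each window and each $\mathbf w\in\mathcal N$, estimate the first $r_1$ moments of $\langle\mathbf w,\mathbf x\rangle/M$, where $M=CB\sigma\sqrt{r_1}$. Use the median of the means over groups of blocks [21], and clip the result to $[-1,1]$.

Step 3) Convert these moments into cumulants, undo the scaling, and subtract the values for the two windows.

Step 4) Select a model satisfying A1–A4 whose values $\mathrm{Dcum}_r(\mathbf w)$ are within $\zeta/4$ of these estimates, for $r_0\le r\le r_1$ and $\mathbf w\in\mathcal N$. Return its filters, or an arbitrary answer if no such model exists.

Step 4) is an exhaustive search, and we make no claim about its computational cost.

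### D. Proof of Theorem 2(a)

Within a window, the blocks are independent and identically distributed. For unit $\mathbf w$, the output is sub-Gaussian with variance parameter $B^2\beta+\sigma^2\le2B^2\sigma^2$. Its $L^{2r_1}$ norm is therefore at most $M$. Each power used in Step 2) thus has mean in $[-1,1]$ and variance at most one.

For $0<\xi<1$, use $\lceil C(PQ\log r_1+\log(1/\delta))\rceil$ groups of $\lceil4/\xi^2\rceil$ blocks. By Chebyshev's inequality, each group mean has error at most $\xi$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that all medians have error at most $\xi$, with probability at least $1-\delta$.

The $r$th cumulant is the following function of the moments $m_i$:

$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}m_{|I|}\tag{23}$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$. On $[-1,1]^r$, its Lipschitz constant for the maximum norm is at most $\sum_\pi|\pi|!\le r^r$. Choose $\xi=\zeta/(8(Mr_1)^{r_1})$. All errors in Step 3) are then at most $\zeta/4$, so the true model is feasible in Step 4).

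The differential cumulants of the selected and true models differ by at most $\zeta/2$ on $\mathcal N$. Let $\zeta_r$ be their maximum difference on the unit sphere. Banach's theorem gives

$$\zeta_r\le\zeta/2+r\zeta_r/(2r_1).$$

Hence $\zeta_r\le\zeta$. Since (20) is invariant under delays, Proposition 1 applies.

Finally, $B$, $r_1$, and $M$ are at most $\sigma^C$, by (19) and the lower bound on $\beta$. Thus $1/\xi\le\sigma^{Ck}/\varepsilon$, and (18) provides enough blocks. ∎

## IV. LEAST FAVORABLE MIXTURES

### A. Mixtures With Equal Low-Order Cumulants

For $\boldsymbol\phi$ in the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, let

$$\mathbf y(\boldsymbol\phi)=m^{-1/2}(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_m,\sin\phi_m).$$

Appendix B proves the following statement by the random construction of lattice integration rules [22].

**Lemma 2.** *Let $0<\Delta\le1/2$, $n\ge\Delta^{-C}$, and $k=k(n,\Delta)$. There are integers $m\le C\log n$ and $k_0\in[\max(2,ck),k]$, and a subgroup $\{\boldsymbol\phi_j\}$ of $\mathbb T^m$ of order $N\in[n^{1/3},n]$, such that*

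1) *$\sum_je^{i\langle\mathbf z,\boldsymbol\phi_j\rangle}=0$ for all $\mathbf z\in\mathbb Z^m$ with $0<\|\mathbf z\|_1\le k_0$;*
2) *the points $\mathbf y(\boldsymbol\phi_j)$ are at least $5\Delta/2$ apart.*

Define the unit vectors

$$\mathbf h_j^\tau=\Big(\tfrac35,\ \tfrac45\,\mathbf y(\boldsymbol\phi_j+\tau\mathbf 1)\Big),\qquad0\le\tau\le\tau_1\tag{24}$$

where $\tau_1\in(0,1)$ satisfies $\frac45|e^{i\tau_1}-1|=\Delta$. For fixed $\tau$, these vectors are at least $2\Delta$ apart. Each moves by exactly $\Delta$ between the two ends of the path. The $2N$ end points are therefore at least $\Delta$ apart, and the sum of any two has norm at least $6/5$.

A polynomial of degree at most $k_0$ in (24) is a trigonometric polynomial with frequencies $\|\mathbf z\|_1\le k_0$. By property 1), its average over $j$ equals its mean over the torus. In particular,

$$\sum_j(\mathbf h_j^\tau)^{\otimes r}\ \text{ does not depend on }\tau,\qquad r\le k_0.\tag{25}$$

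This proves the second assertion of Corollary 1.

It also gives a nontrivial linear relation between the values of all polynomials of degree at most $k_0$ at the $2N$ end points. Applying the construction with $n/2$ proves Theorem 1(b) when $n\ge2\Delta^{-C}$. For smaller $n$, we have $k\le C/\Delta$, and it suffices to take $\lfloor1/\Delta\rfloor$ collinear points. These require degree $\lfloor1/\Delta\rfloor-1\ge1/(3\Delta)$. ∎

### B. Proof of Theorem 2(b)

Apply Lemma 2 with $n=\beta$. This is allowed because $\log\beta/\log(1/\Delta)\ge\sqrt{\log\beta}$. Place the $2m+1$ coordinates of (24) at fixed distinct positions of the $P\times Q$ array of filter coefficients, with the first coordinate at lag zero.

If two signatures have different delays, the later one vanishes at the first coefficient of the earlier one. Their inner product therefore has modulus at most $4/5$, and their distance up to sign exceeds $1/2$. Thus A1 holds, both within each model and between the two end models. An estimate cannot be successful for both end models.

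The matrix $\sum_j\mathbf h_j^\tau(\mathbf h_j^\tau)^T$ is diagonal, by averaging over the torus, and has trace $N$. Summing over delays proves A2, with bound $N\le\beta$. Give all sources the prescribed laws, and add white Gaussian noise of variance $\sigma^2$. The rest of the proof only uses $\sigma^2\ge N$.

Consider one window. Let $\gamma$ be the noise density on $\mathbb R^{PT}$, and restrict the signatures to the record. At most $N(2m+1)T$ of them have a coefficient position in the record. The observation density is

$$p_\tau=E\Big\{\gamma\Big(\cdot-\sum_{\mathbf a}u_{\mathbf a}\mathbf a\Big)\Big\}.$$

With a dot denoting differentiation in $\tau$,

$$\dot p_\tau=-\sum_{\mathbf a}E\{u_{\mathbf a}F_{\mathbf a}(u_{\mathbf a})\},\qquad F_{\mathbf a}(u)=E\Big\{\partial_{\dot{\mathbf a}}\gamma\Big(\cdot-u\mathbf a-\sum_{\mathbf a'\ne\mathbf a}u_{\mathbf a'}\mathbf a'\Big)\Big\}.\tag{26}$$

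We apply the cumulant expansion familiar from [23], whose remainder is bounded in Appendix C. If $\chi_r$ are the cumulants of the innovation law in this window, then, in $L^1$ norm,

$$\Big\|E\{uF(u)\}-\sum_{r=1}^{k_0}\frac{\chi_r}{(r-1)!}E\{F^{(r-1)}(u)\}\Big\|_1\le(CB\sqrt{k_0})^{k_0+1}\sup_u\|F^{(k_0)}(u)\|_1.\tag{27}$$

Here, $E\{F_{\mathbf a}^{(r-1)}(u_{\mathbf a})\}=(-1)^{r-1}\partial_{\dot{\mathbf a}}\partial_{\mathbf a}^{r-1}p_\tau$. Applying (25) at each delay gives the identity between differential operators

$$\sum_{\mathbf a}\partial_{\dot{\mathbf a}}\partial_{\mathbf a}^{r-1}=\frac1r\frac d{d\tau}\sum_{\mathbf a}\partial_{\mathbf a}^r=0,\qquad r\le k_0.$$

Only the remainders therefore survive in (26).

Write $\gamma$ as the convolution of $k_0+1$ white Gaussian densities of variance $\sigma^2/(k_0+1)$, and assign one derivative to each factor. Since $\|\mathbf a\|,\|\dot{\mathbf a}\|\le1$, we get

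$$\|F_{\mathbf a}^{(k_0)}(u)\|_1\le(\sqrt{k_0+1}/\sigma)^{k_0+1}.$$

For $\log\beta\ge C_B$, (19) and $N\ge\beta^{1/3}$ imply that $2m+1\le N$ and $CBk_0\le N^{1/4}$. Consequently

$$\|\dot p_\tau\|_1\le N(2m+1)T\,(CBk_0/\sigma)^{k_0+1}\le T\sigma^{4-k_0/2}.$$

Integrate along the path and add the contributions of the two independent windows. The total variation distance between the two end models is at most $T\sigma^{4-k_0/2}$. It is less than $1/3$ for $T\le\sigma^{k_0/4}$, since $k_0\ge c\log\beta$ is large. The success events are disjoint, so one failure probability is at least $1/3$. ∎

For some source laws, external noise is not needed. Take $P=1$ and add an independent standard Gaussian variable to each innovation. The differential kurtoses are unchanged, and A3 holds with $\sqrt{B^2+1}$ in place of $B$. The added variables produce exactly white noise of variance $N\ge\beta^{1/3}$. These noise-free mixtures therefore also require $\beta^{ck}$ samples.

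## V. CONCLUSION

Under A1–A4 and in the parameter range of Theorem 2, differential kurtoses bounded away from zero suffice to identify the filters, even when the sources of interest outnumber the sensors. The exponent of the noise level in the worst-case record length is of order $\log\beta/(\Delta\log(1/\Delta))$. The same function, with the number of points in place of $\beta$, gives the worst-case degree of polynomial interpolation in arbitrary dimension.

The bounds match up to absolute constants in the exponent. We have not determined these constants or shown that the polynomial prefactor in (18) is optimal. It also remains open whether a fast algorithm, such as a fixed-point iteration in the spirit of [1], can attain this record length.

## APPENDIX A
## PERSISTENCE OF DIFFERENTIAL CUMULANTS

We prove Lemma 1 by a power-sum argument in the manner of Turán [24]. The two moment generating functions of a source are entire, equal one at zero, and have modulus at most $e^{B^2|z|^2/2}$. By Jensen's formula, together they have at most $8B^2R^2$ zeros in $|z|\le R$. Hadamard's factorization gives, for $r\ge3$,

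$$\kappa_{j,r}=(r-1)!\,s_r,\qquad s_r=\sum_\omega\pm\,\omega^{-r}$$

where $\omega$ runs over these zeros, with multiplicity, and the sign indicates the window. By A3, $|s_4|\ge1/(6B)$.

Take $R_0=14B^{3/2}$. Partial summation gives

$$\sum_{|\omega|>R_0}|\omega|^{-4}\le16B^2/R_0^2\le1/(12B).$$

At most $n_0=\lceil32B^2R_0^2\rceil$ zeros have modulus at most $2R_0$. With $g=2^{1/(n_0+1)}$, some annulus $R<|z|\le gR$, with $R_0\le R\le2R_0$, therefore contains no zero. Let $s_r^{\rm in}$ be the part of $s_r$ coming from $|\omega|\le R$. Then $|s_4^{\rm in}|\ge1/(12B)$.

For an integer $J>n_0$, let $\sum_{i<n_0}v_iz^i$ be the remainder of $z^J$ modulo $\prod_{|\omega|\le R}(z-\omega)$. The divided differences of $z^J$ of order $i$ at these zeros have modulus at most $\binom JiR^{J-i}$. Newton's interpolation formula thus gives

$$\sum_i|v_i|\le n_0(2J)^{n_0}R^J.$$

Since $s_4^{\rm in}=\sum_iv_is_{J+4-i}^{\rm in}$, some $r\in(J+4-n_0,J+4]$ satisfies

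$$|s_r^{\rm in}|\ge\frac{R^{-J}}{12Bn_0(2J)^{n_0}}.$$

On the other hand, $|s_r-s_r^{\rm in}|\le(gR)^{n_0-J}$. For $J\ge C_B$, this is at most half the preceding bound, and the factor $(r-1)!$ makes $|\kappa_{j,r}|\ge1$. Taking $J=r_0+n_0$ completes the proof. ∎

## APPENDIX B
## CONSTRUCTION OF THE SUBGROUP

Let $N$ be prime, draw $\mathbf g$ uniformly in $(\mathbb Z/N\mathbb Z)^m$, and put $\boldsymbol\phi_j=2\pi j\mathbf g/N$. If $k_0<N$, each frequency $\mathbf z$ in property 1) of Lemma 2 violates that property with probability $1/N$. For property 2), it suffices to compare each $j\ne0$ with $j=0$, and $j\mathbf g$ is then uniform. In both cases below, $\max(2,ck)\le k_0\le k$ when the constant in $n\ge\Delta^{-C}$ is large enough.

First suppose that $\Delta\le10^{-4}$. Choose

$$m=\Big\lfloor\frac{\log n}{\log(1/\Delta)}\Big\rfloor,\qquad k_0=\Big\lfloor\frac m{2000\Delta}\Big\rfloor,\qquad(100\Delta)^{-m}\le N\le2(100\Delta)^{-m}.$$

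Such a prime exists by Bertrand's postulate. It satisfies $n^{1/3}\le N\le n$, $k_0<N$, and $2\Delta N\ge1$.

For $R\ge1$, the number of integer vectors with $\|\mathbf z\|_1\le Rm$ is at most

$$e^m\Big(\sum_{z\in\mathbb Z}e^{-|z|/R}\Big)^m\le(9R)^m.$$

Property 1) therefore fails with probability at most $0.45^m$.

If $\|\mathbf y(\boldsymbol\phi_j)-\mathbf y(\mathbf 0)\|<8\Delta$, the centered representative of $j\mathbf g$ has $\ell^1$ norm at most $2\Delta Nm$. Indeed, $|e^{2\pi iz/N}-1|\ge4|z|/N$ for $|z|\le N/2$. Property 2) thus fails with probability at most $N(18\Delta)^m\le2(0.18)^m$. The two failure probabilities sum to less than one.

Now suppose that $10^{-4}<\Delta\le1/2$, so that $k\asymp\log n$. Choose $m=\lceil100\log n\rceil$, a prime $N\in[n/2,n]$, and $k_0=\lfloor c\log n\rfloor$. For small enough $c$, the number of frequencies is at most $\binom{2m+k_0}{k_0}\le\sqrt n$.

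By Hoeffding's inequality, for each $j\ne0$,

$$\Pr\{\langle\mathbf y(\boldsymbol\phi_j),\mathbf y(\mathbf 0)\rangle>1/5\}\le e^{-m/50}\le n^{-2}.$$

Outside these events, all distances are at least $\sqrt{8/5}>5\Delta/2$. The total failure probability is at most $2/\sqrt n+1/n<1$. ∎

## APPENDIX C
## REMAINDER OF THE CUMULANT EXPANSION

Let $\Phi$ be the moment generating function of $u$. Comparing coefficients in $\Phi'=(\log\Phi)'\Phi$ shows that the left-hand side of (27) vanishes when $F$ is a polynomial of degree less than $k_0$.

We may therefore replace $F$ by its Taylor remainder $\mathcal R$ at zero. With $K=\sup_u\|F^{(k_0)}(u)\|_1$, it satisfies

$$\|\mathcal R^{(i)}(u)\|_1\le K|u|^{k_0-i},\qquad0\le i\le k_0.$$

Formula (23) and Hölder's inequality give $|\chi_r|\le r^rE\{|u|^r\}$. Since $r^r/(r-1)!\le re^r$, the left-hand side of (27) is at most

$$K\Big(1+\sum_{r=1}^{k_0}re^r\Big)E\{|u|^{k_0+1}\}.$$

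The sub-Gaussian moment bound $E\{|u|^j\}\le(CB\sqrt j)^j$ yields (27). ∎
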